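# IN ASPLUND SPACES, CONTINUOUS APPROXIMATELY CONVEX FUNCTIONS ARE FRÉCHET DIFFERENTIABLE AT ALL BUT COUNTABLY MANY POINTS OF A GENERIC $C^1$ CURVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous approximately convex function on an open subset $U$ of an Asplund space. We prove that, for a generic $C^1$ map $\gamma:[0,1]^n\to U$ and for every interior point $t$, the function $f$ is Fréchet differentiable at $\gamma(t)$ if and only if $f\circ\gamma$ is differentiable at $t$. The exceptional parameters are covered by countably many Lipschitz hypersurfaces, so they form a countable set when $n=1$. For locally Lipschitzian regular functions on $U$, we show that they form a null set, which may have Hausdorff dimension one when $n=1$.

*Mathematics Subject Classification*: 46G05, 49J52, 47H05.

*Key words and phrases*: Approximately convex function, Asplund space, Fréchet derivative, Generic surface, Transversality.

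## 1. Introduction

A theorem of Ngai and Penot [11], which answered a question of Rolewicz, asserts that a continuous approximately convex function $f$ on an open subset $U$ of an Asplund space $X$ is Fréchet differentiable outside a set of first category. They obtained the same conclusion for locally Lipschitzian regular functions. On the real line, however, the exceptional set of an approximately convex function is countable, and in $\mathbb R^n$ it has codimension at least one. Our aim is to carry these finer facts over to all Asplund spaces.

The exceptional set has so far been measured in two further ways. The first is porosity. After the work on convex functions in [13] and [17], Zajíček [18] proved that this set is angle small when $X^*$ is separable. Cúth, Rmoutil and Zelený [2] then proved that it is cone small in every Asplund space. The second way is due to Lindenstrauss and Preiss [8]. When $X^*$ is separable, their results show that the set is $\Gamma$-null, that is, of measure zero on a generic infinite dimensional $C^1$ surface. This holds for convex functions, and also for approximately convex and regular ones (see [8, Thm 3.10], [18]). Null sets on finite dimensional surfaces are studied in [9], and generic differentiability is extended to larger classes of functions in [19].

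Our main result, Theorem 10, describes a continuous approximately convex function $f$ at *every* point of a generic $C^1$ surface $\gamma:[0,1]^n\to U$. In particular, if $f\circ\gamma$ is differentiable at an interior point $t$, then $f$, as a function on $X$, is strictly Fréchet differentiable at $\gamma(t)$. The case $n=0$ is [11, Thm 10]. For $n=1$, a generic curve carries only countably many points of nondifferentiability. Example 12 shows that this does not follow from cone smallness and $\Gamma$-nullness together.

To our knowledge the result is new even for convex functions on $\ell_2$. For convex sets and differences of convex functions in finite dimensions, related general position results can be found in [5] and [21]. The proof uses only approximate monotonicity, so it also strengthens Kenderov's theorem [7] on maximal monotone operators.

In the last section we turn to locally Lipschitzian regular functions on Asplund spaces. They are Fréchet differentiable almost everywhere on a generic $C^1$ surface of any finite dimension, but an example shows that the codimension one conclusion fails for them.

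## 2. Preliminaries

Throughout, $U$ is a nonempty open subset of a real Banach space $X$. We write $B(x,r)$ for open balls, $B^*$ for the closed unit ball of $X^*$, and $|\cdot|$ for Euclidean norms and for Lebesgue measure. The dimension of a convex set is that of its affine hull. The Clarke derivative and the Clarke subdifferential of a locally Lipschitzian function $f$ are denoted by $f^\circ(x;h)$ and $\partial f(x)$.

**Definition 1.** A function $f:U\to\mathbb R$ is *approximately convex* if, for each $\eta>0$, each point of $U$ is the center of a ball on which
$$f(\tau x+(1-\tau)y)\le \tau f(x)+(1-\tau)f(y)+\eta\tau(1-\tau)\|x-y\|,\qquad \tau\in[0,1].$$
It is *regular* if it is locally Lipschitzian and its one-sided derivative $f'(x;h)$ exists and equals $f^\circ(x;h)$ for all $x$ and $h$.

A map $T:U\rightrightarrows X^*$ will be called a *cusco* if it is locally bounded, its values are nonempty and convex, and its graph is closed in $U\times(X^*,w^*)$. It is *$\eta$-monotone* on a set $V$ if
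$$\langle y^*-x^*,y-x\rangle\ge-\eta\|y-x\|\qquad\forall x,y\in V,\ x^*\in T(x),\ y^*\in T(y).$$
It is *approximately monotone* if, for each $\eta>0$, it is $\eta$-monotone near each point of $U$.

For instance, a maximal monotone operator is an approximately monotone cusco on the interior of its domain [12]. We shall use the following known facts.

**Proposition 2.** (a) ([1, Chap. 2]). *If $f:U\to\mathbb R$ is locally Lipschitzian, then $\partial f$ is a cusco, $f^\circ$ is upper semicontinuous, and $f^\circ(x;\cdot)$ is the support function of $\partial f(x)$. If $[x,x+h]\subset U$, then $f(x+h)-f(x)=\langle z^*,h\rangle$ for some $\tau\in(0,1)$ and $z^*\in\partial f(x+\tau h)$.*

(b) ([10], [3]). *A lower semicontinuous approximately convex function $f:U\to\mathbb R$ is regular, and $\partial f$ is approximately monotone.*

Recall that $X$ is an *Asplund space* if its separable subspaces have separable duals. A *weak\* slice* of $D\subset X^*$ is a nonempty set of the form $\{x^*\in D:\langle x^*,x\rangle>a\}$.

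**Lemma 3.** ([12]). *If $X$ is an Asplund space, every nonempty bounded subset of $X^*$ has weak\* slices of arbitrarily small diameter.*

For $n\ge0$ let $I^n:=[0,1]^n$, with $I^0$ a point. The space $C^1(I^n,X)$ carries the norm $\max(\|\gamma\|_\infty,\|\gamma'\|_\infty)$. By Bernstein approximation, polynomial maps are dense in it. Let $\Gamma_n(U)$ be its open subset formed by the maps with values in $U$. We call these maps *surfaces* and put $[\gamma]:=\gamma(I^n)$. A property holds for a *generic* surface if it holds on a dense $\mathcal G_\delta$-subset of $\Gamma_n(U)$. Note that the surfaces which miss a given closed subset of $U$ form an open set.

**Definition 4.** A surface $\gamma$ is *transversal* to $T$ if, for every $t\in I^n$, the map $x^*\mapsto x^*\circ\gamma'(t)$ is injective on $T(\gamma(t))$.

A *Lipschitz graph of dimension $d$* in $\mathbb R^m$ is the graph of a Lipschitz map from a $d$-dimensional subspace to its orthogonal complement. For $d=0$ it is a point. The next lemma is essentially due to Zajíček ([16], [20]); we prove the form we need.

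**Lemma 5.** *Let $T$ be an approximately monotone cusco on $U$, or the subdifferential of a regular function on $U$. Let $Q$ be $I^m$ or an open subset of $\mathbb R^m$, let $G:Q\to U$ be of class $C^1$, and put*
$$S(t):=\{x^*\circ G'(t):x^*\in T(G(t))\}\subset\mathbb R^m.$$
*For $1\le k\le m$, the set $\{t:\dim S(t)\ge k\}$ is covered by countably many Lipschitz graphs of dimension $m-k$.*

*Proof.* We first check that, for each $\theta>0$, $Q$ is a countable union of sets on which $S$ is bounded and $\theta$-monotone. If $T$ is approximately monotone, this holds near each point, since $T$ is locally bounded and $G$ is of class $C^1$.

If $T=\partial f$ with $f$ regular, the limit defining $f'(x;h)$ is uniform for $h$ in a compact set. Hence for each $t$ there is $\delta(t)>0$ such that
$$f(G(u))-f(G(t))\ge p\cdot(u-t)-\tfrac\theta2|u-t|\qquad\text{for } p\in S(t),\ u\in Q,\ |u-t|<\delta(t).$$
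Split each set $\{t:\delta(t)>1/i\}$ into countably many pieces of diameter less than $1/i$ on which $S$ is bounded. Adding the inequalities at two points of a piece gives the claim.

If $\dim S(t)\ge k$, there is an orthogonal projection $P$ onto a $k$-dimensional coordinate subspace such that $PS(t)$ contains a closed ball of that subspace, with rational center $q$ and rational radius $\theta>0$. Let $t,u$ share these data and lie in one piece on which $S$ is $\theta$-monotone and bounded by $L$.

Let $e$ be a unit vector of the subspace with $e\cdot(u-t)=|P(u-t)|$. Choose $p\in S(t)$ and $p'\in S(u)$ with $Pp=q+\theta e$ and $Pp'=q-\theta e$. Then
$$-\theta|u-t|\le(p'-p)\cdot(u-t)\le-2\theta|P(u-t)|+2L|P^\perp(u-t)|.$$
Thus $\theta|P(u-t)|\le(2L+\theta)|P^\perp(u-t)|$, and all such points lie on one Lipschitz graph over $\ker P$. ■

**Lemma 6.** *If $(u_m^*)$ is weak\* null, $\|u_m^*\|\ge b$ for all $m$, and $F$ is a finite dimensional subspace of $X^*$, then $\liminf_m d(u_m^*,F)\ge b/2$.*

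*Proof.* Suppose that $\|u_m^*-v_m^*\|\le r$ along a subsequence, with $v_m^*\in F$. We may assume that $v_m^*\to v^*$ in norm. The weak\* lower semicontinuity of the norm gives $\|v^*\|\le r$. Hence $b\le2r$. ■

## 3. Differentiability of Approximately Convex Functions on Generic Surfaces

The main result will be derived from two propositions about separable spaces. The first one tilts a surface into general position. Its proof is in the spirit of Thurston's jiggling lemma [15].

**Proposition 7.** *Let $X$ be separable, let $T$ be as in Lemma 5 and let $n\ge0$. Then a generic $\gamma\in\Gamma_n(U)$ is transversal to $T$.*

*Proof.* Fix $v\in X$ and $c>0$. For $p\in\mathbb R^n$, let $p\otimes v$ be the map $h\mapsto(p\cdot h)v$. Given an affine subspace $H\subset\mathbb R^n$ with direction $H_0$, let $\Sigma_H$ be the set of pairs $(x,A)\in U\times L(\mathbb R^n,X)$ for which there are $a^*,b^*\in T(x)$ with
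$$\langle a^*-b^*,v\rangle\ge c,\qquad (a^*-b^*)\circ A=0\ \text{ on }H_0.$$
Since $T$ is a cusco, $\Sigma_H$ is closed in $U\times L(\mathbb R^n,X)$. Hence
$$O_H:=\{\gamma\in\Gamma_n(U):(\gamma(t),\gamma'(t))\notin\Sigma_H\ \ \forall t\in H\cap I^n\}$$
is open. We prove by induction on $\dim H$ that $O_H$ is dense. The proposition follows by taking $H=\mathbb R^n$, $c$ rational and $v$ in a countable dense subset of $X$.

We may assume that $H\cap I^n\ne\emptyset$. Let $W\subset\Gamma_n(U)$ be open and let $\gamma\in W$ be a polynomial. Apply Lemma 5 with $k=\dim H+1$ to the map $(t,s)\mapsto\gamma(t)+sv$, on the open subset of $H\times\mathbb R$ which it sends into $U$. The exceptional set is countable. So, after replacing $\gamma$ by a suitable $\gamma+sv\in W$, for each $t\in H\cap I^n$ there is a nonzero $(h,\sigma)\in H_0\times\mathbb R$ such that $\langle\cdot,\gamma'(t)h+\sigma v\rangle$ is constant on $T(\gamma(t))$.

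For $p\in H_0$, the relation $(\gamma(t),\gamma'(t)+p\otimes v)\in\Sigma_H$ then forces $p\cdot h=\sigma$. Consequently this relation fails for a dense set of $p\in H_0$. If $\dim H=0$, this means that $\gamma\in O_H$.

Let $\dim H\ge1$ and $\varepsilon>0$. The surfaces constructed below are within $(3+\sqrt n)(1+\|v\|)\varepsilon$ of $\gamma$, so they belong to $W$ if $\varepsilon$ is small. For each $t\in H\cap I^n$ choose a finite set $P_t\subset H_0$ of vectors of norm less than $\varepsilon$ for which the above relation fails, and whose convex hull is a neighborhood of $0$ in $H_0$. Put
$$\psi_t(u):=r_t+\min_{p\in P_t}p\cdot(u-t),\qquad u\in\mathbb R^n.$$
We have $\psi_t\le r_t$, and the compact set $K_t:=\{u\in H\cap I^n:\psi_t(u)\ge0\}$ shrinks to $\{t\}$ as $r_t\downarrow0$. Thus we can fix $r_t\in(0,\varepsilon)$ such that
$$(\gamma(u)+\psi_t(u)v,\ \gamma'(u)+p\otimes v)\notin\Sigma_H\qquad\forall u\in K_t,\ p\in P_t. \tag{1}$$
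By compactness, there are $t_1,\dots,t_N$ such that $\psi:=\max_j\psi_{t_j}$ is positive on $H\cap I^n$.

Let $\mathcal L$ be the finite set of affine functions occurring in the $\psi_{t_j}$. For $u\in H\cap I^n$, let $\mathcal L(u):=\{\ell\in\mathcal L:\ell(u)=\psi(u)\}$. If $\mathcal L(u)$ has at least two members, the points of $H$ at which all of them agree form a proper affine subspace $H(u)$ of $H$, because their gradients are distinct elements of $H_0$. This subspace contains $u$, and only finitely many such subspaces occur.

By the induction hypothesis, there is $\gamma_1$ arbitrarily close to $\gamma$ such that $\gamma_1+\ell v\in O_{H(u)}$ for all these subspaces and all $\ell\in\mathcal L$. We take $\gamma_1$ within $\varepsilon$ of $\gamma$, and so close that (1) still holds for it when $t\in\{t_1,\dots,t_N\}$. Then, for every $u\in H\cap I^n$,
$$(\gamma_1(u)+\psi(u)v,\ \gamma_1'(u)+q\otimes v)\notin\Sigma_H\qquad\forall q\in\operatorname{co}\{\nabla\ell:\ell\in\mathcal L(u)\}. \tag{2}$$
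Indeed, if $\mathcal L(u)$ is a singleton, this is (1). Otherwise, for any $\ell\in\mathcal L(u)$, the vector $q-\nabla\ell$ is orthogonal to the direction of $H(u)$. So the pair in (2) lies outside $\Sigma_{H(u)}$, which contains $\Sigma_H$.

Finally, let $\psi^\rho$ be a mollification of $\psi$ at scale $\rho$. We claim that $\gamma_1+\psi^\rho v\in O_H$ for small $\rho$. If not, the defining condition fails at points $u_m\to u$ of $H\cap I^n$, for some $\rho_m\to0$. Almost everywhere near $u$ in $\mathbb R^n$, $\nabla\psi$ is the gradient of a member of $\mathcal L(u)$. Thus a subsequence of $(\nabla\psi^{\rho_m}(u_m))$ converges to some $q$ as in (2). Since $\Sigma_H$ is closed, this contradicts (2). ■

The second proposition moves a surface away from the points at which $T$ lacks compactness. For $x\in U$ set
$$\chi(x):=\inf\{r>0:\ T(V)\subset F+rB^*\text{ for some neighborhood }V\text{ of }x\text{ and some finite }F\subset X^*\}.$$
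The function $\chi$ is upper semicontinuous. If $\chi(x)=0$, $x_m\to x$ and $x_m^*\in T(x_m)$, then $(x_m^*)$ is totally bounded. It follows that a cusco is norm to norm upper semicontinuous wherever $\chi$ vanishes. The transfinite derivation used below goes back to Szlenk [14].

**Proposition 8.** *Let $X^*$ be separable, let $T$ be an approximately monotone cusco on $U$ and let $n\ge0$. Then $\chi=0$ on $[\gamma]$ for a generic $\gamma\in\Gamma_n(U)$.*

*Proof.* Fix $c>0$. It suffices to show that the surfaces missing the closed set $\{\chi\ge c\}$ are dense. Since $T$ is bounded on a neighborhood of each compact set, we may assume that $T(U)\subset LB^*$. We prove by downward induction on $k=n+1,\dots,0$ that a generic surface misses
$$\{x\in U:\chi(x)\ge c,\ \dim T(x)\ge k\}.$$
For $k=n+1$ this follows from Proposition 7. Let $k\le n$, and let $\mathcal R$ be a dense $\mathcal G_\delta$-set of surfaces having the property for $k+1$.

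If $\dim T(x)\ge k$, there are $v_1,\dots,v_k$ in a fixed countable dense subset of $X$ such that the image of $T(x)$ under $\pi x^*:=(\langle x^*,v_i\rangle)_{i\le k}$ contains a closed ball $\overline B(q,\theta)$ of $\mathbb R^k$, with $q$ and $\theta>0$ rational. So it is enough to fix $\pi,q,\theta$ and a nonempty open set $W\subset\Gamma_n(U)$, and to find a surface in $W$ which misses the closed set
$$A:=\{x\in U:\chi(x)\ge c,\ \pi T(x)\supset\overline B(q,\theta)\}.$$
For $k=0$ the last condition is void.

Let $A_0:=\{x\in A:\dim T(x)=k\}$. Then $[\gamma]\cap A\subset A_0$ for all $\gamma\in\mathcal R$. For $x\in A_0$, the map $\pi$ is injective on $T(x)$, so there is a unique $\varphi(x)\in T(x)$ with $\pi\varphi(x)=q$. Since $T$ is a cusco, $\varphi$ is norm to weak\* continuous on $A_0$.

*Step 1.* We show that there is $b>0$ with the following property. For each $x\in A_0$ there are numbers $\varepsilon_m\to0$ and a weak\* null sequence $(u_m^*)$ with $b\le\|u_m^*\|\le2L$ such that, whenever $T$ is $\eta$-monotone on an open set $V\ni x$ with $\eta\le1$, one has for all large $m$
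$$\langle\varphi(x)+u_m^*-y^*,y-x\rangle\le\eta\|y-x\|+\varepsilon_m\qquad\forall y\in V,\ y^*\in T(y). \tag{3}$$

Let $\kappa>0$ be a bound for $|\pi y^*-q|$ on $LB^*$, and put $\lambda:=\theta/(\theta+\kappa)$ and $b:=\lambda c/2$. Since $T(x)$ is compact and $\chi(x)\ge c$, there are $x_m\to x$ and $x_m^*\in T(x_m)$ with $d(x_m^*,T(x))>c/2$. We may assume that $(x_m^*)$ converges weak\* to some $x^*\in T(x)$.

Choose $a^*\in T(x)$ with $\pi a^*=q-(\theta/\kappa)(\pi x^*-q)$. Then $\lambda x^*+(1-\lambda)a^*=\varphi(x)$. Putting $u_m^*:=\lambda(x_m^*-x^*)$, we get
$$\varphi(x)+u_m^*=\lambda x_m^*+(1-\lambda)a^*.$$
The same convex combination of the $\eta$-monotonicity inequalities for $(x_m,x_m^*)$ and $(x,a^*)$ against $(y,y^*)$ yields (3), with $\varepsilon_m:=(1+2L)\|x_m-x\|$.

*Step 2.* Put $\nu:=5^n$ and $\beta:=b/(12(\nu+1))$. Define weak\* compact sets $D_\xi$ by transfinite induction. Let $D_0:=LB^*$. If $D_\xi\ne\emptyset$, obtain $D_{\xi+1}$ by removing from $D_\xi$ a weak\* slice of diameter less than $\beta$ (Lemma 3). At limit ordinals take intersections. Eventually $D_\xi=\emptyset$.

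Let $M_\xi:=\varphi^{-1}(D_\xi)\subset A_0$. Since $A$ is closed in $U$ and $\varphi$ is continuous,
$$[\gamma]\cap\overline{M_\xi}=[\gamma]\cap M_\xi\qquad\forall\gamma\in\mathcal R. \tag{4}$$
Let $\xi$ be the least ordinal such that some $\gamma\in W$ misses $\overline{M_\xi}$. This is an open condition on $\gamma$, so we may take $\gamma\in W\cap\mathcal R$.

If $\xi=0$, then $\gamma$ misses $A_0$, hence $A$, and we are done. If $\xi$ were a limit ordinal, then by (4) the sets $[\gamma]\cap M_\zeta$, $\zeta<\xi$, would be nonempty, compact and decreasing, with empty intersection. It remains to exclude the case $\xi=\zeta+1$. In that case put $M:=M_\zeta$. By minimality, every surface in $W$ meets $\overline M$.

*Step 3.* Fix $\varepsilon\in(0,1)$ such that $W$ contains the ball of radius $3\nu\varepsilon$ around $\gamma$, and let $\eta\in(0,1)$. There is $\rho>0$ such that, for each $t\in I^n$, the ball $B_t:=B(\gamma(t),\rho)$ lies in $U\setminus M_\xi$, the map $T$ is $\eta$-monotone on $B_t$, and
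$$\|\varphi(y)-\varphi(x)\|\le\beta,\qquad\|(\varphi(y)-\varphi(x))\circ\gamma'(t)\|\le\eta\qquad\forall x,y\in M\cap B_t. \tag{5}$$
The first two requirements are met by compactness of $[\gamma]$. The first inequality in (5) holds because $\varphi(x),\varphi(y)\in D_\zeta\setminus D_{\zeta+1}$. If the second one failed for every $\rho$, it would fail along sequences $t_m\to t$ and $x_m,y_m\to\gamma(t)$. Then $\gamma(t)\in M$ by (4), so that $\varphi(y_m)-\varphi(x_m)\to0$ weak\*. This is a contradiction, since $\gamma'(t_m)\to\gamma'(t)$ and $\gamma'(t)$ has finite rank.

Choose $\delta\in(0,1)$ such that $(\|\gamma'\|_\infty+\nu+1)\delta<\rho$ and
$$\|\gamma(u)-\gamma(t)-\gamma'(t)(u-t)\|\le\eta\delta\qquad\text{whenever }|u-t|\le\delta.$$
Put $s:=\varepsilon\delta$ and $Z:=\{t\in I^n:d(\gamma(t),M)<(\nu+1)s\}$. Let $\{t_1,\dots,t_N\}$ be a maximal $\delta$-separated subset of $Z$, and pick $x_j\in M$ with $\|x_j-\gamma(t_j)\|<(\nu+1)s$. Note that $x_j\in B_{t_j}$.

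We choose successively $w_j^*\in 2LB^*$ and unit vectors $e_j\in X$ such that
$$\langle\varphi(x_j)+w_j^*-y^*,y-x_j\rangle\le\eta\|y-x_j\|+\eta\delta\qquad\forall y\in B_{t_j},\ y^*\in T(y), \tag{6}$$
$$\sup_{t\in I^n}|\langle w_j^*,\gamma(t)-x_j\rangle|\le\eta\delta,\qquad\langle w_j^*,e_j\rangle>b/3,\qquad|\langle w_j^*,e_i\rangle|\le\eta\quad(i\ne j). \tag{7}$$
For $w_j^*$ we take a late term of the sequence given by Step 1 at $x_j$. That sequence tends to $0$ uniformly on compact sets. So we can ensure (6), the first inequality in (7), and the last one for $i<j$. By Lemma 6 we can also ensure that $d(w_j^*,\operatorname{span}\{w_i^*:i<j\})>b/3$. This distance is the norm of the restriction of $w_j^*$ to $\bigcap_{i<j}\ker w_i^*$. We choose $e_j$ in that subspace with $\langle w_j^*,e_j\rangle>b/3$, which gives the rest of (7).

Let $\omega:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$, with $|\nabla\omega|\le2$. Set
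$$\tilde\gamma(t):=\gamma(t)+s\sum_{i=1}^N\omega\Big(\frac{t-t_i}\delta\Big)e_i.$$
At most $\nu$ of the $t_i$ lie within $2\delta$ of a given point. Hence $\|\tilde\gamma-\gamma\|_\infty\le\nu s$ and $\|\tilde\gamma'-\gamma'\|_\infty\le2\nu\varepsilon$, so that $\tilde\gamma\in W$. Therefore there are $t\in I^n$ and $y\in M$ with $\|y-\tilde\gamma(t)\|<\eta s$. Then $\|y-\gamma(t)\|<(\nu+1)s$, so $t\in Z$ and $|t-t_j|<\delta$ for some $j$. It follows that $y\in B_{t_j}$ and
$$\|y-x_j-\gamma'(t_j)(t-t_j)\|\le2(\nu+1)s+\eta\delta.$$

Let $C$ denote a constant depending only on $n$, $L$, $b$ and $\|\gamma'\|_\infty$. By (6) with $y^*=\varphi(y)$, and by (5),
$$\langle w_j^*,y-x_j\rangle\le\langle\varphi(y)-\varphi(x_j),y-x_j\rangle+\eta\|y-x_j\|+\eta\delta\le\frac{bs}6+C\eta\delta.$$
On the other hand, write $y-x_j=(\gamma(t)-x_j)+(\tilde\gamma(t)-\gamma(t))+(y-\tilde\gamma(t))$. Since $\omega((t-t_j)/\delta)=1$, (7) gives
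$$\langle w_j^*,y-x_j\rangle\ge-\eta\delta+s\Big(\frac b3-\nu\eta\Big)-2L\eta s\ge\frac{bs}3-C\eta\delta.$$
Thus $b\varepsilon\le12C\eta$. As $\eta$ was chosen after $\varepsilon$ and can be arbitrarily small, this is a contradiction. ■

We now remove the separability assumption.

**Theorem 9.** *Let $T$ be an approximately monotone cusco on an open subset $U$ of an Asplund space $X$, and let $n\ge0$. For a generic $\gamma\in\Gamma_n(U)$, the surface $\gamma$ is transversal to $T$, and $T$ is norm to norm upper semicontinuous at every point of $[\gamma]$.*

*Proof.* For $c>0$, let $G_c(T)$ be the set of surfaces $\gamma$ for which there is $\eta>0$ such that, for all $t\in I^n$ and $a^*,b^*\in T(U\cap B(\gamma(t),\eta))$,
$$\|(a^*-b^*)\circ\gamma'(t)\|<\eta\ \Longrightarrow\ \|a^*-b^*\|\le c. \tag{8}$$
This set is open, since $T$ is bounded near $[\gamma]$.

We claim that $\gamma$ has the two stated properties if and only if it belongs to every $G_c(T)$. Suppose first that it belongs to every $G_c(T)$. Transversality is clear. Let $x_m\to\gamma(t)$ and $x_m^*\in T(x_m)$, and let $x^*\in T(\gamma(t))$ be a weak\* cluster point of $(x_m^*)$. Then (8) gives $\liminf\|x_m^*-x^*\|=0$, which proves upper semicontinuity.

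Conversely, let $\gamma$ have the two properties. Suppose that (8) fails for $\eta=1/m$ at $t_m,a_m^*,b_m^*$. Passing to a subsequence, let $t_m\to t$. The set $T(\gamma(t))$ is finite dimensional, hence compact. So along a further subsequence $a_m^*\to a^*$ and $b_m^*\to b^*$ in norm, with $a^*,b^*\in T(\gamma(t))$. Then $\|a^*-b^*\|\ge c$ and $(a^*-b^*)\circ\gamma'(t)=0$, contrary to transversality.

It remains to show that $G_c(T)$ is dense. For separable $X$ this follows from the claim and Propositions 7 and 8. In general, suppose that a nonempty open set $W$ misses $G_c(T)$. We construct countable $\mathbb Q$-linear subspaces $Y_0\subset Y_1\subset\cdots$ of $X$, starting with one which contains the coefficients of some polynomial in $W$.

For each polynomial $\gamma\in W$ with coefficients in $Y_i$ and each $m\ge1$, choose $t\in I^n$, points $y,z\in U\cap B(\gamma(t),1/m)$, functionals $a^*\in T(y)$, $b^*\in T(z)$ and a unit vector $e$ such that
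$$\|(a^*-b^*)\circ\gamma'(t)\|<1/m,\qquad\langle a^*-b^*,e\rangle>c.$$
Let $Y_{i+1}$ be generated by $Y_i$ and all these $y,z,e$.

The closure $Y$ of $\bigcup_iY_i$ has a separable dual, and $T_Y(y):=\{y^*|_Y:y^*\in T(y)\}$ defines an approximately monotone cusco on $U\cap Y$. By the separable case, $W\cap G_c(T_Y)$ is a nonempty open subset of $\Gamma_n(U\cap Y)$. It therefore contains a polynomial with coefficients in some $Y_i$, which contradicts the construction. ■

Taking $T=\partial f$, we obtain our main result. Recall that $f$ is *strictly Fréchet differentiable* at $x$ if, for some $x^*\in X^*$, one has $f(z)-f(y)=\langle x^*,z-y\rangle+o(\|z-y\|)$ as $y,z\to x$.

**Theorem 10.** *Let $f:U\to\mathbb R$ be a lower semicontinuous approximately convex function on an open subset $U$ of an Asplund space $X$, and let $n\ge0$. A generic $\gamma\in\Gamma_n(U)$ has the following properties.*

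(a) *At every $x\in[\gamma]$, one has $\dim\partial f(x)\le n$, the map $\partial f$ is norm to norm upper semicontinuous, and*
$$f(x+h)=f(x)+\max_{x^*\in\partial f(x)}\langle x^*,h\rangle+o(\|h\|)\qquad(h\to0\text{ in }X).$$

(b) *For every interior point $t$ of $I^n$, $f$ is (strictly) Fréchet differentiable at $\gamma(t)$ if and only if $f\circ\gamma$ is differentiable at $t$.*

(c) *For $1\le k\le n$, the set $\{t:\dim\partial f(\gamma(t))\ge k\}$ is covered by countably many Lipschitz graphs of dimension $n-k$.*

(d) *The set of $t$ such that $f$ is not strictly Fréchet differentiable at $\gamma(t)$ is empty if $n=0$, countable if $n=1$, and covered by countably many Lipschitz graphs of dimension $n-1$ if $n\ge2$.*

*Proof.* By Proposition 2, Theorem 9 applies to $\partial f$. Let $\gamma$ be as in that theorem. The first two assertions of (a) are immediate. Write $f(x+h)-f(x)=\langle z^*,h\rangle$ with $z^*\in\partial f(x+\tau h)$ and $0<\tau<1$. Upper semicontinuity gives $\langle z^*,h\rangle\le f^\circ(x;h)+o(\|h\|)$. Approximate monotonicity gives $\langle z^*,h\rangle\ge f^\circ(x;h)-o(\|h\|)$. This proves (a).

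The mean value formula and upper semicontinuity also show that $f$ is strictly Fréchet differentiable at each $x\in[\gamma]$ for which $\partial f(x)$ is a singleton.

Let $S(t):=\{x^*\circ\gamma'(t):x^*\in\partial f(\gamma(t))\}$. By transversality, $\dim S(t)=\dim\partial f(\gamma(t))$, so Lemma 5 yields (c) and (d). Since $f$ is regular, the directional derivative of $f\circ\gamma$ at an interior point $t$ is the support function of $S(t)$. If it is linear, then $S(t)$ is a singleton, and so is $\partial f(\gamma(t))$. This proves one implication in (b). The other is the chain rule. ■

The Asplund property is necessary, since every other Banach space has an equivalent norm which is nowhere Fréchet differentiable [12]. Countability cannot be replaced by finiteness. Indeed, let $x^*\ne0$ and let $(a_i)$ be dense in $[0,1]$. The convex function $\sum_i2^{-i}|\langle x^*,\cdot\rangle-a_i|$ is nondifferentiable at infinitely many points of every curve joining $\{x^*<0\}$ to $\{x^*>1\}$.

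Following [8], let $\Gamma(X)$ be the space of continuous maps $[0,1]^{\mathbb N}\to X$ with continuous partial derivatives. Its topology is that of uniform convergence of the map and of each partial derivative.

**Corollary 11.** *Let $f$ be a continuous approximately convex function on an Asplund space $X$. The image of a generic element of $\Gamma(X)$, or of $\Gamma_n(X)$, contains no point at which $f$ is Gâteaux differentiable without being Fréchet differentiable.*

*Proof.* At such a point $\partial f$ is a singleton, so the function $\chi$ associated with $\partial f$ is positive there. By Theorem 10(a), for each $c>0$ and each $n$, a dense subset of $\Gamma_n(X)$ misses the closed set $\{\chi\ge c\}$. The maps depending on finitely many coordinates are dense in $\Gamma(X)$. So the surfaces missing $\{\chi\ge c\}$ form a dense open set in each of these spaces. ■

When $X$ is separable, the set of Gâteaux nondifferentiability is $\Gamma$-null [8, Thm 2.5]. Thus the corollary contains the $\Gamma$-almost everywhere Fréchet differentiability of $f$.

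To compare Theorem 10 with [2] and [18], we recall a notion from [13]. A set $E$ is *$\alpha$-angle porous* if arbitrarily near each of its points there is a point $z$ such that, for some $x^*\ne0$, $E$ misses the cone $\{y:\langle x^*,y-z\rangle>\alpha\|x^*\|\|y-z\|\}$. It is *angle small* if, for each $\alpha\in(0,1)$, it is a countable union of $\alpha$-angle porous sets. Angle small sets are cone small. In finite dimensions, $\Gamma$-null means Lebesgue null [8, Thm 2.4].

**Example 12.** *There are an angle small, Lebesgue null set $E\subset\mathbb R^2$ and a nonempty open set $W\subset\Gamma_1(\mathbb R^2)$ such that a generic curve in $W$ meets $E$ in uncountably many points.*

*Proof.* Let $F\subset[0,1]$ be compact, nowhere dense and of measure $3/4$, and put $h(u):=\int_0^u(2\cdot1_F-1)$. Choose distinct $m_j\in(0,1)\setminus F$ and numbers $q_j\in[-1,1]$ such that the cluster set of $(m_j,q_j)$ is $F\times[-1,1]$. Take $r_j>0$ with $r_j\le1-m_j$ and $4r_j\le\inf_{i\ne j}|m_i-m_j|$. Then $r_j\to0$. The affine maps
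$$A_j(u,w):=\big(m_j+r_ju,\ h(m_j)+r_jq_ju+r_jw/2\big)$$
are $\frac12$-Lipschitz and send $R:=[0,1]\times[-2,2]$ into itself. For a word $s=(j_1,\dots,j_k)$ put $A_s:=A_{j_1}\circ\cdots\circ A_{j_k}$. Along each infinite sequence of indices the sets $A_s(R)$ shrink to a point. Let $E$ be the set of these points.

Let $i\ne j$ and $d:=|m_i-m_j|$. A point of $A_i(R)$ and a point of $A_j(R)$ differ by at least $3d/4$ horizontally and by at most $2d$ vertically. Moreover, $A_j$ changes a slope $\sigma$ into $q_j+\sigma/2$. Hence distinct sequences give distinct points, and all chords of $E$ have slopes in $[-3,3]$. In particular $E$ lies on a Lipschitz graph and is null.

For each $k$, the set $E$ is the union of the countably many sets $A_s(E)$ with $s$ of length $k$. The chords of $A_s(E)$ have slopes within $3\cdot2^{-k}$ of some number $p_s$. Taking $z\in A_s(E)$ and $x^*=(-p_s,1)$, we see that $E$ is angle small.

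Let $\mathcal V$ be the open set of $\psi\in C^1[0,1]$ with $|\psi'|<1$, $\psi(0)>0$ and $\psi(1)<1/2$. The graphs of these functions lie in $R$. For $\psi\in C^1[0,1]$, let $\psi_s\in C^1[0,1]$ be the function whose graph is sent by $A_s$ into the graph of $\psi$.

Let $\psi\in\mathcal V$. Then $h-\psi$ is negative at $0$, positive at $1$, and strictly decreasing on the gaps of $F$. Its first zero $u_0$ therefore lies in $F$. Let $j\to\infty$ along a subsequence with $(m_j,q_j)\to(u_0,\psi'(u_0))$. Then $a_j:=h(m_j)-\psi(m_j)+r_j/8\to0$. The function $(\psi+a_j)_j$ has value $1/4$ at $0$ and derivative $2(\psi'(m_j+r_ju)-q_j)$. So it tends in $C^1$ to the constant $1/4$, which belongs to $\mathcal V$.

Let $W$ consist of the curves $\gamma=(\gamma_1,\gamma_2)$ with $\gamma_1'>0$, $\gamma_1(0)<0$, $\gamma_1(1)>1$ and $\psi:=\gamma_2\circ\gamma_1^{-1}|_{[0,1]}\in\mathcal V$. The sets $W_s:=\{\gamma\in W:\psi_s\in\mathcal V\}$ are open. A vertical translation of $\gamma$ adds a proportional constant to $\psi_s$. So the preceding paragraph, applied to $\psi_s$, shows that $W_s\setminus\bigcup_{j>N}W_{(s,j)}$ is nowhere dense for every $N$ and every word $s$, including the empty one.

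Hence, for a generic $\gamma\in W$, each word $s$ with $\gamma\in W_s$ has infinitely many successors with the same property. The compact set $[\gamma]$ meets $A_s(R)$ for all these words, so it contains uncountably many points of $E$. ■

## 4. The Case of Regular Functions

Proposition 7 and Lemma 5 apply to regular functions. Thus, on a separable Banach space, assertions (b) and (d) of Theorem 10 hold for them with Gâteaux differentiability in place of strict Fréchet differentiability. For Fréchet differentiability we have the following addition to [11, Cor. 18]. Its proof combines Kenderov's slicing argument [7] with a finite dimensional version of the perturbation argument in [8, Section 3].

**Theorem 13.** *Let $f:U\to\mathbb R$ be a locally Lipschitzian regular function on an open subset $U$ of an Asplund space $X$, and let $n\ge1$. For a generic $\gamma\in\Gamma_n(U)$, the set of $t\in I^n$ such that $f$ is not Fréchet differentiable at $\gamma(t)$ is of first category and of Lebesgue measure zero.*

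*Proof.* By [11, Cor. 18], $f$ is Fréchet differentiable on a dense $\mathcal G_\delta$-set $G\subset U$. The evaluation maps $\gamma\mapsto\gamma(t)$ are continuous and open, so a generic $\gamma$ sends all rational points into $G$. Then $\gamma^{-1}(G)$ is a dense $\mathcal G_\delta$-set, which proves the first assertion.

Let $E:=L^2(I^n,X)$. Since $X^*$ has the Radon-Nikodým property, $E^*=L^2(I^n,X^*)$ ([4, Chaps. IV and VII]). Each separable subspace of $E$ lies in some $L^2(I^n,Y)$ with $Y\subset X$ separable, and the latter space has the separable dual $L^2(I^n,Y^*)$. So $E$ is an Asplund space. For $\gamma\in\Gamma_n(U)$ and $w\in E$ put
$$P_\gamma(w):=\int_{I^n}f^\circ(\gamma(t);w(t))\,dt,\qquad\Psi(\gamma):=\{g\in E^*:\langle g,\cdot\rangle\le P_\gamma\}.$$
The function $P_\gamma$ is continuous and sublinear, so it is the support function of $\Psi(\gamma)$. The map $\Psi$ is locally bounded. By Fatou's lemma, $P_\gamma(w)$ is upper semicontinuous in $\gamma$.

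Let $W$ be a nonempty open set with $\Psi(W)$ bounded, and let $\beta>0$. By Lemma 3, some slice $\{g\in\Psi(W):\langle g,w\rangle>a\}$ has diameter less than $\beta$. Perturbing $w$ and increasing $a$ slightly, we may assume that $w\in C^1(I^n,X)$. Take $\gamma\in W$ with $P_\gamma(w)>a$.

The function $J(\tau):=\int f(\gamma(t)+\tau w(t))\,dt$ is Lipschitzian near $0$. By regularity, its right and left derivatives are $P_{\gamma+\tau w}(w)$ and $-P_{\gamma+\tau w}(-w)$. Since $J'_+(0)>a$, there are arbitrarily small $\tau>0$ at which $J'(\tau)$ exists and exceeds $a$. Thus the open set $\{\gamma_1\in W:P_{\gamma_1}(-w)<-a\}$ is nonempty, and $\Psi$ maps it into the slice.

Consequently, for a generic $\gamma$, $\Psi(\gamma)$ is a singleton $\{g\}$, and for each $\beta>0$ there is $\varepsilon>0$ such that
$$\gamma+z\in\Gamma_n(U),\qquad P_{\gamma+z}(w)\le\langle g,w\rangle+\beta\|w\|_E\qquad\text{for all }w\in E,\ \|z\|_{C^1}\le\varepsilon. \tag{9}$$
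Fix such a $\gamma$. By Lemma 5, almost every $t$ is an interior Lebesgue point of $g$ at which $\{x^*\circ\gamma'(t):x^*\in\partial f(\gamma(t))\}$ is a singleton $\{p_t\}$. Put
$$\Delta(t,h):=f(\gamma(t)+h)-f(\gamma(t))-\langle g(t),h\rangle.$$
Given $c>0$, let $N$ be the set of such points $t$ with $\limsup_{h\to0}|\Delta(t,h)|/\|h\|>c$. It suffices to show that the outer measure $\mu$ of $N$ is zero.

Let $\beta>0$, take $\varepsilon$ as in (9), and put $K:=3/\varepsilon$. Let $t\in N$. Since $\partial f$ is a cusco, the mean value formula gives, as $h\to0$,
$$f(\gamma(u)+y)-f(\gamma(t)+y)=p_t\cdot(u-t)+o(\|h\|),$$
uniformly for $|u-t|\le K\|h\|$ and $y\in\{0,h\}$. Let $B$ and $B'$ be the closed balls with center $t$ and radii $K\|h\|$ and $K\|h\|/2$. As $t$ is a Lebesgue point of $g$, there are arbitrarily small $h\ne0$ and signs $\sigma=\pm1$ such that
$$\sigma\int_{B'}\Delta(u,h)\,du\ge\frac c2\|h\|\,|B'|. \tag{10}$$

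By Vitali's covering theorem, there are finitely many disjoint balls $B_j\subset I^n$ of this kind, with data $h_j,\sigma_j$, such that $\|h_j\|\le\varepsilon$ and $\sum_j|B_j|\ge\mu/2$. Choose smooth functions $\omega_j$ with values in $[0,1]$, supported in $B_j$, equal to $1$ on $B_j'$, and with $|\nabla\omega_j|\le3/(K\|h_j\|)$. Put
$$z:=\sum_j\omega_jh_j,\qquad w:=\sum_j\sigma_j1_{B_j'}\frac{h_j}{\|h_j\|}.$$
Then $\|z\|_{C^1}\le\varepsilon$ and $\|w\|_E\le1$. On any segment in $U$, regularity gives $\sigma(f(x+h)-f(x))=\int_0^1f^\circ(x+\tau h;\sigma h)\,d\tau$. Hence (10), Fubini's theorem and (9) yield
$$2^{-n-2}c\mu\le\frac c2\sum_j|B_j'|\le\int_0^1P_{\gamma+\tau z}(w)\,d\tau-\langle g,w\rangle\le\beta.$$
Since $\beta$ is arbitrary, $\mu=0$. ■

Our last example shows that Theorem 10 does not extend to regular functions.

**Example 14.** *On the Hilbert space $X=\mathbb R\times\ell_2$ there are a Lipschitzian regular function $f$ and a nonempty open set $W\subset\Gamma_1(X)$ with the following property. For every $\gamma\in W$, the set of $t$ such that $f$ is Gâteaux but not Fréchet differentiable at $\gamma(t)$ has Hausdorff dimension one.*

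*Proof.* Distinct points of the lattice $\Lambda:=\{(i,4j):i,j\in\mathbb Z,\ i\equiv j\bmod2\}$ are at distance at least $2$. Let $b:\mathbb R^2\to[0,1]$ be smooth and $\Lambda$-periodic, with $b=1$ where $d(\cdot,\Lambda)\le1/2$ and $b=0$ where $d(\cdot,\Lambda)\ge3/4$. Put $r_k:=100^{-k^2}$ and
$$f_k(s,y):=r_k\,b\Big(\frac s{kr_k},\frac{y_k}{r_k}\Big),\qquad f:=\sup_{k\ge1}f_k.$$
There is a constant $C$ such that $|f_k'(z)h|\le C(|\sigma|/k+|v_k|)$ for all $k$, $z$ and $h=(\sigma,v)$. So $f$ is Lipschitzian.

Near a point where $f>0$, the function $f$ is a maximum of finitely many $C^1$ functions, hence regular. If $f(x)=0$, then $f_k'(x)=0$ for all $k$. The above estimate then gives $\sup_k|f_k'(z)h|\to0$ as $z\to x$, for each $h$. Thus $f^\circ(x;h)=f'(x;h)=0$. So $f$ is regular, and its Gâteaux derivative at each of its zeros is $0$. It is not Fréchet differentiable at any zero, because changing $y_k$ by at most $4r_k$ leads to a point where $f\ge r_k$.

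Let $W$ be the set of curves $\gamma=(s,y)$ with $s'>1/2$ and $\|\gamma'\|_\infty<1$. For $\gamma\in W$, the plane curve $(s/(kr_k),y_k/r_k)$ has speed at most $1/r_k$. On any interval of length $\varepsilon_k:=4kr_k$, its first coordinate increases by more than $2$. The open unit discs centered on $\Lambda$ are disjoint, so on this interval the curve passes through a point at distance at least $1$ from $\Lambda$. Hence the interval contains a closed subinterval of length $r_k/4$ on which $f_k\circ\gamma=0$.

Starting from $[0,1/4]$, we obtain a Cantor set on which $f\circ\gamma=0$. Each interval of generation $k-1$ has length $r_{k-1}/4$ and contains $m_k:=\lfloor r_{k-1}/(32kr_k)\rfloor\ge2$ intervals of generation $k$, separated by gaps of length at least $\varepsilon_k$. By [6, Example 4.6], the Hausdorff dimension of such a set is at least
$$\liminf_{k\to\infty}\frac{\log(m_1\cdots m_{k-1})}{-\log(m_k\varepsilon_k)}.$$
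Here $m_k\varepsilon_k\ge r_{k-1}/16$ and $m_1\cdots m_{k-1}\ge\big(64^{k-1}(k-1)!\,r_{k-1}\big)^{-1}$. So this lower bound is $1$. ■

## References

1. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
2. M. Cúth, M. Rmoutil and M. Zelený, On separable determination of σ-P-porous sets in Banach spaces, *Topology Appl.*, **180** (2015), 64-84.
3. A. Daniilidis and P. Georgiev, Approximate convexity and submonotonicity, *J. Math. Anal. Appl.*, **291** (2004), 292-301.
4. J. Diestel and J. J. Uhl, *Vector Measures*, Amer. Math. Soc., Providence, 1977.
5. G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika*, **17** (1970), 1-20.
6. K. Falconer, *Fractal Geometry*, 2nd ed., Wiley, Chichester, 2003.
7. P. S. Kenderov, Monotone operators in Asplund spaces, *C. R. Acad. Bulgare Sci.*, **30** (1977), 963-964.
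8. J. Lindenstrauss and D. Preiss, On Fréchet differentiability of Lipschitz maps between Banach spaces, *Ann. of Math.*, **157** (2003), 257-288.
9. J. Lindenstrauss, D. Preiss and J. Tišer, *Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces*, Princeton Univ. Press, Princeton, 2012.
10. H. V. Ngai, D. T. Luc and M. Théra, Approximate convex functions, *J. Nonlinear Convex Anal.*, **1** (2000), 155-176.
11. H. V. Ngai and J.-P. Penot, In Asplund spaces, approximately convex functions and regular functions are generically differentiable, *Taiwanese J. Math.*, **12** (2008), 1477-1492.
12. R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.
13. D. Preiss and L. Zajíček, Stronger estimates of smallness of sets of Fréchet nondifferentiability of convex functions, *Rend. Circ. Mat. Palermo (2)*, Suppl. No. 3 (1984), 219-223.
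14. W. Szlenk, The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces, *Studia Math.*, **30** (1968), 53-61.
15. W. Thurston, The theory of foliations of codimension greater than one, *Comment. Math. Helv.*, **49** (1974), 214-231.
16. L. Zajíček, On the points of multiplicity of monotone operators, *Comment. Math. Univ. Carolin.*, **19** (1978), 179-189.
17. L. Zajíček, Smallness of sets of nondifferentiability of convex functions in non-separable Banach spaces, *Czechoslovak Math. J.*, **41** (1991), 288-296.
18. L. Zajíček, Differentiability of approximately convex, semiconcave and strongly paraconvex functions, *J. Convex Anal.*, **15** (2008), 1-15.
19. L. Zajíček, Generic Fréchet differentiability on Asplund spaces via a.e. strict differentiability on many lines, *J. Convex Anal.*, **19** (2012), 23-48.
20. L. Zajíček, Singular points of order $k$ of Clarke regular and arbitrary functions, *Comment. Math. Univ. Carolin.*, **53** (2012), 51-63.
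21. *On manifolds with delta-convex regularity*, preprint, arXiv:2612.41362, Section 5.
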